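\documentclass[10pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\def\hil{{\mathcal H}}
\def\E{{\mathcal E}}
\def\bN{\mathbb{N}}
\def\bR{\mathbb{R}}
\def\bZ{\mathbb{Z}}
\def\ol{\overline}
\def\what{\widehat}
\def\ep{\varepsilon}
\def\sci{\underline{sc}}
\def\scs{\overline{sc}}
\newcommand{\norm}[1]{\bigl\| #1\bigr\|}
\newcommand{\inner}[2]{\langle #1 , #2\rangle}

\begin{document}

\title{A short derivation of the strong converse exponent for correlated quantum states under differentiability or factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider testing between two sequences of finite-dimensional quantum states, where each null state is supported within the corresponding alternative. Mosonyi and Ogawa proved that the strong converse exponent is the Hoeffding anti-divergence in two situations: when both sequences factorize up to a constant, and when the regularized sandwiched R\'enyi divergence exists, is differentiable in its order $\alpha>1$, and agrees with a pinched version of itself. We give a short, self-contained proof of both statements. It rests on one inequality, with a dimension-independent constant, that bounds the sandwiched R\'enyi divergence by the performance of binary tests. The rest is convexity in one real variable. No large deviation theorem, pinching inequality or result on the i.i.d.~case is used. The proof also shows that agreement with the pinched version need not be assumed, and that lower factorization of the null-hypothesis and upper factorization of the alternative suffice if the regularized divergence is finite for some $\alpha>1$.
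\end{abstract}

\section{Introduction}

Suppose that for each $n\in\bN$ we are handed a quantum system with a finite-dimensional Hilbert space $\hil_n$, and have to guess whether its state is $\rho_n$ (\emph{null-hypothesis}) or $\sigma_n$ (\emph{alternative hypothesis}). We always assume that $\supp\rho_n\subseteq\supp\sigma_n$. A decision rule is given by a \emph{test}, an operator $0\le T\le I$ that represents the guess $\rho_n$. Its type I success probability is $\Tr\rho_nT$, and its type II error probability is $\Tr\sigma_nT$. The \emph{strong converse exponent} $sc(r|\rho\|\sigma)$ is the slowest exponential rate at which the former can decay if the latter has to decay at rate at least $r$.

In the i.i.d.~case, where $\rho_n=\rho_1^{\otimes n}$ and $\sigma_n=\sigma_1^{\otimes n}$, this exponent is positive exactly when $r$ exceeds the relative entropy \cite{HP,ON}. Its value was found by Han and Kobayashi \cite{HK} for commuting states. For general states, Hayashi \cite{H:text} gave an expression involving a limit of pinched R\'enyi divergences, and Mosonyi and Ogawa \cite{MO} gave a single-letter formula in terms of the sandwiched R\'enyi divergences $D_\alpha^*$ of \cite{MDSFT,WWY}.

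Correlated states were treated by Mosonyi and Ogawa in \cite{MO2}. Their main theorem says that
\begin{align}\label{main}
sc(r|\rho\|\sigma)=H_r^*(\rho\|\sigma):=\sup_{\alpha>1}\frac{\alpha-1}{\alpha}\left[r-\ol D_\alpha(\rho\|\sigma)\right],
\qquad
\ol D_\alpha(\rho\|\sigma)=\lim_{n\to\infty}\frac1nD_\alpha^*(\rho_n\|\sigma_n),
\end{align}
under either of the following conditions:
\begin{itemize}
\item[(1)] both sequences have the factorization property (see Section \ref{sec:fact});
\item[(2)] the limit $\ol D_\alpha(\rho\|\sigma)$ exists, is differentiable in $\alpha>1$, and coincides with the corresponding limit for a pinched, commuting pair of sequences (see Section \ref{sec:NP}).
\end{itemize}
The first condition covers Gibbs states of translation-invariant finite-range interactions on spin chains, and the second covers irreducible Markov chains and a class of fermionic quasi-free states.

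The inequality $sc\ge H_r^*$ is easy, and the work lies in finding good tests. In \cite{MO2} this is done by computing the exponents of Neyman--Pearson tests. Under (2) the computation uses a one-sided G\"artner--Ellis theorem for the pinched pair. Under (1) it uses a block approximation that reduces the problem to the i.i.d.~results of \cite{MO}, which in turn rest on the pinching inequality \cite{H:pinching} and classical large deviations. We know of no other proof of this theorem. The i.i.d.~formula has since been extended in other directions, for instance to composite alternatives \cite{HT}, channel coding \cite{MO3}, and infinite-dimensional systems \cite{M,HM,JL}. These extensions also depend on pinching, directly or through \cite{MO}. For composite correlated hypotheses, see \cite{FH}.

In this paper we prove \eqref{main} without any of these tools. Put $s=(\alpha-1)/\alpha$, and consider the largest value of
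\begin{align*}
\frac{\Tr\rho_nT}{(\Tr\sigma_nT)^s}
\end{align*}
over all tests. Its logarithm is, by definition, a Legendre transform of the trade-off curve at size $n$. We show that it agrees with $sD_\alpha^*(\rho_n\|\sigma_n)$, up to an arbitrarily small shift of $s$ and an additive constant that is independent of the states and of the dimension. This takes only H\"older's inequality, Jensen's inequality and the triangle inequality. It then remains to invert the Legendre transform. Under (2) this is possible because the transform is differentiable, and under (1) because the asymptotic trade-off curve is convex.

The argument needs less than (1) or (2). The clause about the pinched pair can be deleted from (2). In (1), it is enough that $\rho$ has lower factorization, $\sigma$ has upper factorization, and $\ol D_\alpha(\rho\|\sigma)$ is finite for some $\alpha>1$.

The paper is organized as follows. Section \ref{sec:prel} lists the textbook facts that we use. Section \ref{sec:Renyi} contains the comparison between R\'enyi divergences and tests, Lemma \ref{lemma:key}. In Section \ref{sec:sc} we deduce \eqref{main}, in Theorem \ref{thm:diff} under differentiability and in Theorem \ref{thm:fact} under factorization. This completes the proof of the main theorem. Section \ref{sec:NP} is a supplement, showing that the statements of \cite{MO2} about Neyman--Pearson tests and pinched pairs follow from it. Section \ref{sec:ex} gives examples. The origins of the individual ideas are indicated in Remarks \ref{rem:key} and \ref{rem:convex}.

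\section{Preliminaries}\label{sec:prel}

All Hilbert spaces are finite-dimensional, logarithms are natural, and powers of a positive semidefinite operator are taken on its support. For $p\ge1$, let $\|A\|_p:=(\Tr|A|^p)^{1/p}$. We use H\"older's inequality $|\Tr AB|\le\|A\|_p\|B\|_q$, where $1/p+1/q=1$, and the relations
\begin{align}\label{norm facts}
\|AA^*\|_p=\|A^*A\|_p,\qquad\qquad 0\le A\le B\ \Longrightarrow\ \|A\|_p\le\|B\|_p.
\end{align}
The operator monotonicity of $u\mapsto-u^{-s}$ on $(0,+\infty)$, for $0<s<1$, is needed only to show that the limit in \eqref{main} exists under factorization. See \cite{Bhatia} for these facts.

For a self-adjoint $A$, we write $\{A>0\}$ for the projection onto the span of its eigenvectors with positive eigenvalues, and $A_+:=A\{A>0\}$. Every test $T$ satisfies $\Tr AT\le\Tr A_+$. For $u\in\bR$, we write $u_+:=\max\{u,0\}$.

We also recall three facts about real functions on an open interval. A continuous midpoint convex function is convex. A convex function has a supporting line at every point. The derivative of a differentiable convex function is continuous and non-decreasing.

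\section{R\'enyi divergences and tests}\label{sec:Renyi}

Throughout the paper, the parameters $\alpha\in(1,+\infty)$ and $s\in(0,1)$ are tied by
\begin{align*}
s=\frac{\alpha-1}{\alpha},\qquad\text{that is,}\qquad \frac1\alpha+s=1.
\end{align*}

\subsection{Definitions and a one-shot comparison}

Let $\rho$ be a state and $\sigma$ a positive semidefinite operator with $\supp\rho\subseteq\supp\sigma$. Their \emph{sandwiched R\'enyi divergence} \cite{MDSFT,WWY} is
\begin{align*}
D_\alpha^*(\rho\|\sigma):=\frac1s\log\norm{\rho^{1/2}\sigma^{-s}\rho^{1/2}}_\alpha
=\frac1s\log\norm{\sigma^{-s/2}\rho\,\sigma^{-s/2}}_\alpha .
\end{align*}
We compare it with
\begin{align*}
W_t(\rho\|\sigma):=\sup_T\left\{\frac1t\log\Tr\rho T-\log\Tr\sigma T\right\},\qquad 0<t\le1,
\end{align*}
where $T$ runs over the tests with $\Tr\rho T>0$. This quantity is finite, since $\rho\le\lambda\sigma$ for some $\lambda$, and then $W_t(\rho\|\sigma)\le\log\lambda$.

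\begin{lemma}\label{lemma:key}
For $0<s<t\le1$ there is a finite constant $C(s,t)$, depending only on $s$ and $t$, such that for all $\rho,\sigma$ as above,
\begin{align*}
W_s(\rho\|\sigma)\le D_\alpha^*(\rho\|\sigma)\le W_t(\rho\|\sigma)+C(s,t).
\end{align*}
\end{lemma}

\begin{proof}
Restricting to $\supp\sigma$, we may assume that $\sigma$ is invertible.

\emph{First inequality.} Let $T$ be a test, and $B:=T^{1/2}\sigma^sT^{1/2}$. By H\"older's inequality and \eqref{norm facts},
\begin{align*}
\Tr\rho T=\Tr\bigl(\sigma^{-s/2}\rho\,\sigma^{-s/2}\bigr)\bigl(\sigma^{s/2}T\sigma^{s/2}\bigr)\le e^{sD_\alpha^*(\rho\|\sigma)}\|B\|_{1/s}.
\end{align*}
Let $\{e_i\}$ be an orthonormal eigenbasis of $B$, and $v_i:=T^{1/2}e_i$. Since $\|v_i\|\le1$, the scalar Jensen inequality gives
\begin{align*}
\Tr B^{1/s}=\sum_i\inner{v_i}{\sigma^sv_i}^{1/s}\le\sum_i\inner{v_i}{\sigma v_i}=\Tr\sigma T .
\end{align*}
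Thus $\Tr\rho T\le e^{sD_\alpha^*(\rho\|\sigma)}(\Tr\sigma T)^s$, as required.

\emph{Second inequality.} Multiplying $\sigma$ by a positive number shifts $D_\alpha^*$ and $W_t$ by the same amount. Hence we may assume that $W_t(\rho\|\sigma)=0$, so that
\begin{align}\label{weak type}
\Tr\rho T\le\min\{1,(\Tr\sigma T)^t\}\qquad\text{for every test }T.
\end{align}
Round the eigenvalues of $\sigma$ down to integer powers of $2$, call the result $\tau$, and put $X:=\tau^{-s/2}\rho\,\tau^{-s/2}$. Round the non-zero eigenvalues of the state $\omega_0:=X^\alpha/\Tr X^\alpha$ up to integer powers of $2$, and call the result $\omega$. Then $\sigma\le2\tau$ and $\Tr\omega\le2$. Moreover, $\sigma^{-s}\le\tau^{-s}$ and $\omega_0^s\le\omega^s$, and so
\begin{align}\label{dual form}
e^{sD_\alpha^*(\rho\|\sigma)}\le\|X\|_\alpha=\Tr\omega_0^sX\le\Tr\omega^sX=\norm{\omega^{s/2}\tau^{-s/2}\rho^{1/2}}_2^2 .
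\end{align}

Write the spectral decompositions as $\omega=\sum_{i\in\bZ}2^iP_i$ and $\tau=\sum_{j\in\bZ}2^jQ_j$, where all but finitely many of the projections are zero. Grouping the products $P_iQ_j$ by the value of $i-j$, we get
\begin{align*}
\omega^{s/2}\tau^{-s/2}=\sum_{k\in\bZ}2^{ks/2}V_k,\qquad V_k:=\sum_jP_{j+k}Q_j .
\end{align*}
The $P_i$ are mutually orthogonal, so $T_k:=V_k^*V_k=\sum_jQ_jP_{j+k}Q_j\le\sum_jQ_j=I$. Thus $T_k$ is a test, and
\begin{align*}
\Tr\sigma T_k\le2\Tr\tau T_k=2\sum_j2^j\Tr Q_jP_{j+k}\le2\sum_j2^j\Tr P_{j+k}=2^{1-k}\Tr\omega\le2^{2-k}.
\end{align*}
Since $\|V_k\rho^{1/2}\|_2^2=\Tr\rho T_k$, the triangle inequality and \eqref{weak type} turn \eqref{dual form} into
\begin{align*}
e^{sD_\alpha^*(\rho\|\sigma)/2}\le\sum_{k\in\bZ}2^{ks/2}(\Tr\rho T_k)^{1/2}\le\sum_{k\in\bZ}2^{ks/2}\min\bigl\{1,2^{(2-k)t/2}\bigr\}=:e^{sC(s,t)/2}.
\end{align*}
The last series converges because $0<s<t$.
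\end{proof}

\begin{rem}\label{rem:key}
For commuting $\rho$ and $\sigma$, the lemma is the familiar comparison of weak and strong $L^p$ norms of the likelihood ratio. Summing over dyadic scales is the standard device of real interpolation \cite{BL}. Rounding the spectrum of $\sigma$ is due to Tomamichel and Hayashi \cite[Theorem 14]{TH}. In \cite{MO2} it is followed by the pinching inequality, whose cost grows with the number of rounded eigenvalues. Here we round $\omega_0$ as well and sum over the differences $i-j$, and that number never enters. The dual expression in \eqref{dual form} is known from \cite{MDSFT,BST}. That binary tests attain $D_\alpha^*$ in the i.i.d.~limit was shown in \cite{MO}; see also \cite{MH}. Gao, Ji and Liu \cite[Lemma 3.8]{GJL} also use a triangle inequality on the way from testing bounds to R\'enyi bounds, by splitting a purification of $\rho$ into two parts, for $1<\alpha\le2$.
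\end{rem}

\subsection{Asymptotic quantities}

From now on $\rho=\{\rho_n\}_{n\in\bN}$ and $\sigma=\{\sigma_n\}_{n\in\bN}$ denote sequences. Here $\rho_n$ is a state on $\hil_n$, and $\sigma_n$ is a positive semidefinite operator with $\supp\rho_n\subseteq\supp\sigma_n$. As in \cite{MO2}, $\sigma_n$ need not be normalized unless we say so. Let
\begin{align*}
\ol D_\alpha=\ol D_\alpha(\rho\|\sigma):=\limsup_{n\to\infty}\frac1nD_\alpha^*(\rho_n\|\sigma_n),\qquad F(s):=s\ol D_\alpha .
\end{align*}
In this notation the \emph{Hoeffding anti-divergence} is
\begin{align*}
H_r^*=H_r^*(\rho\|\sigma)=\sup_{0<s<1}\{sr-F(s)\},\qquad r\in\bR.
\end{align*}
To a test $T$ on $\hil_n$ we assign the two rates
\begin{align*}
x_n(T):=-\frac1n\log\Tr\sigma_nT,\qquad y_n(T):=-\frac1n\log\Tr\rho_nT .
\end{align*}
Both are finite if $\Tr\rho_nT>0$. Taking the supremum over such tests, we define the convex functions
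\begin{align*}
F_n(t):=\sup_T\{t\,x_n(T)-y_n(T)\}=\frac tnW_t(\rho_n\|\sigma_n),\qquad 0<t\le1.
\end{align*}
Lemma \ref{lemma:key} now reads
\begin{align}\label{key}
F_n(s)\le\frac snD_\alpha^*(\rho_n\|\sigma_n)\le\frac stF_n(t)+\frac{sC(s,t)}{n},\qquad 0<s<t\le1.
\end{align}
In particular, $F(s)/s\le F(t)/t$ for $s<t<1$, that is, $\ol D_\alpha$ is non-decreasing in $\alpha$.

\section{The strong converse exponent}\label{sec:sc}

For $r\in\bR$, call a sequence of tests $\{T_n\}_{n\in\bN}$ \emph{$r$-admissible} if $\liminf_nx_n(T_n)\ge r$. The lower and the upper strong converse exponents are
\begin{align*}
\sci(r|\rho\|\sigma):=\inf\,\liminf_{n\to\infty}y_n(T_n),\qquad
\scs(r|\rho\|\sigma):=\inf\,\limsup_{n\to\infty}y_n(T_n),
\end{align*}
with both infima taken over the $r$-admissible sequences. The precise form of \eqref{main} that we prove is
\begin{align}\label{goal}
\sci(r|\rho\|\sigma)=\scs(r|\rho\|\sigma)=H_r^*(\rho\|\sigma),\qquad r\in\bR.
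\end{align}
We abbreviate $g(r):=\scs(r|\rho\|\sigma)$.

We begin with two known observations that hold for all sequences. The first is Nagaoka's argument \cite{Nagaoka}, and the second is the rescaling of tests from the proof of \cite[Theorem 4]{NH}.

\begin{lemma}\label{lemma:general}
For all $r,x\in\bR$,
\begin{align}
H_r^*&\le\sci(r|\rho\|\sigma)\le g(r),\label{lower}\\
g(r)&\le g(x)+(r-x)_+ .\label{rescale}
\end{align}
\end{lemma}

\begin{proof}
Every test satisfies $y_n(T)\ge s\,x_n(T)-F_n(s)$, and $\limsup_nF_n(s)\le F(s)$ by \eqref{key}. Hence $\liminf_ny_n(T_n)\ge sr-F(s)$ for every $r$-admissible sequence and every $s$, which gives \eqref{lower}. Multiplying $T_n$ by $e^{-n(r-x)_+}$ adds $(r-x)_+$ to both of its rates, and turns an $x$-admissible sequence into an $r$-admissible one. This gives \eqref{rescale}.
\end{proof}

By \eqref{lower}, to prove \eqref{goal} it is enough to show that $g(r)\le H_r^*$.

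\subsection{States with differentiable $\ol D_\alpha$}\label{sec:diff}

\begin{thm}\label{thm:diff}
Suppose that $\frac1nD_\alpha^*(\rho_n\|\sigma_n)$ has a finite limit for every $\alpha>1$, and that the limit is differentiable in $\alpha$ on $(1,+\infty)$. Then \eqref{goal} holds.
\end{thm}

\begin{proof}
By assumption, $F$ is differentiable on $(0,1)$. For $0<s<t<1$, \eqref{key} gives
\begin{align*}
\frac tsF(s)\le\liminf_{n\to\infty}F_n(t)\le\limsup_{n\to\infty}F_n(t)\le F(t).
\end{align*}
Letting $s\nearrow t$, we see that $F_n\to F$ pointwise on $(0,1)$. In particular, $F$ is convex.

Fix $s\in(0,1)$, and choose tests whose rates $x_n,y_n$ satisfy $sx_n-y_n\ge F_n(s)-1/n$. Since $tx_n-y_n\le F_n(t)$, we have
\begin{align*}
(t-s)x_n\le F_n(t)-F_n(s)+1/n,\qquad 0<t<1.
\end{align*}
Divide by $t-s$, let $n\to\infty$, and then let $t$ tend to $s$ from either side. This shows that $x_n\to F'(s)$. As $sx_n-y_n\to F(s)$, it follows that $y_n\to sF'(s)-F(s)$. Thus $g(F'(s))\le sF'(s)-F(s)$.

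Now fix $r$, and put $\delta(s):=r-F'(s)$. By \eqref{rescale}, for every $s\in(0,1)$,
\begin{align*}
g(r)\le sF'(s)-F(s)+\delta(s)_+\le H_r^*+\bigl[\delta(s)_+-s\,\delta(s)\bigr].
\end{align*}
The function $\delta$ is continuous and non-increasing. If it has a zero, then the bracket vanishes there. If $\delta>0$ everywhere, then the bracket is $(1-s)\delta(s)$, which tends to $0$ as $s\nearrow1$. If $\delta<0$ everywhere, then the bracket is $s|\delta(s)|$, which tends to $0$ as $s\searrow0$. Hence $g(r)\le H_r^*$.
\end{proof}

This proves \eqref{main} under condition (2). It also shows that the assumption on the spectrum of $\sigma_n$ in \cite[Corollary IV.6]{MO2} is not needed for the formula stated there.

\subsection{Factorizing states}\label{sec:fact}

Let $\omega_n$ be a state on $\hil^{\otimes n}$ for every $n\in\bN$. The sequence $\{\omega_n\}_{n\in\bN}$ has \emph{upper}, respectively \emph{lower factorization} if there is an $\eta\ge1$ such that for all $m,n\in\bN$,
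\begin{align*}
\omega_{m+n}\le\eta\,\omega_m\otimes\omega_n,\qquad\text{respectively}\qquad
\omega_{m+n}\ge\eta^{-1}\omega_m\otimes\omega_n .
\end{align*}
It has the \emph{factorization property} if it has both. The definition in \cite{MO2} compares $\omega_{km+n}$ with $\eta^{\pm k}\omega_m^{\otimes k}\otimes\omega_n$ for all $k,m,n$. It is equivalent to this one, by taking $k=1$ and by iterating.

\begin{thm}\label{thm:fact}
Let $\rho_n$ and $\sigma_n$ be states on $\hil^{\otimes n}$ with $\supp\rho_n\subseteq\supp\sigma_n$. Suppose that $\rho$ has lower factorization, $\sigma$ has upper factorization, and $\ol D_\beta<+\infty$ for some $\beta>1$. Then \eqref{goal} holds, and $\frac1nD_\alpha^*(\rho_n\|\sigma_n)\to\ol D_\alpha$ for every $\alpha>1$.

If both $\rho$ and $\sigma$ have the factorization property, then $\ol D_\alpha$ is finite for every $\alpha>1$, and so these conclusions apply.
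\end{thm}

\begin{proof}
Let $\eta$ be a common constant for the two sequences, and $c:=\log\eta$. For tests $S$ on $m$ sites and $T$ on $n$ sites, the factorization assumptions give
\begin{equation}\label{product}
\begin{aligned}
(m+n)\,x_{m+n}(S\otimes T)&\ge m\,x_m(S)+n\,x_n(T)-c,\\
(m+n)\,y_{m+n}(S\otimes T)&\le m\,y_m(S)+n\,y_n(T)+c.
\end{aligned}
\end{equation}
We use this twice. First, let $T$ be a test on $m$ sites with $\Tr\rho_mT>0$. On $km+l$ sites, $1\le l\le m$, take the test $T^{\otimes k}\otimes I$. Applying \eqref{product} $k$ times and letting $k\to\infty$, we get
\begin{align}\label{repeat}
g\bigl(x_m(T)-c/m\bigr)\le y_m(T)+c/m .
\end{align}
Second, let $\{S_n\}$ be $r_1$-admissible and $\{T_n\}$ be $r_2$-admissible. Applying \eqref{product} to $S_{\lfloor n/2\rfloor}\otimes T_{\lceil n/2\rceil}$ and optimizing over the two sequences, we get
\begin{align*}
g\Bigl(\frac{r_1+r_2}{2}\Bigr)\le\frac{g(r_1)+g(r_2)}{2}.
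\end{align*}
The tests $T_n=I$ show that $g(0)=0$. By \eqref{rescale}, $g$ is therefore finite, non-decreasing and $1$-Lipschitz. Hence it is convex, with slopes in $[0,1]$.

Fix $r$, and choose $t\in[0,1]$ such that $g(x)\ge g(r)+t(x-r)$ for all $x\in\bR$. Suppose first that $t>0$. Inserting this bound into \eqref{repeat} and taking the supremum over $T$ yields
\begin{align*}
F_m(t)\le tr-g(r)+2c/m,\qquad m\in\bN.
\end{align*}
By \eqref{key}, it follows that $F(s)\le sr-\frac stg(r)$ for every $s<t$. Thus $H_r^*\ge\frac stg(r)$, and $s\nearrow t$ gives $H_r^*\ge g(r)$. If $t=0$, then $g(r)\le g(0)=0$, while $H_r^*\ge\lim_{s\searrow0}s(r-\ol D_\beta)=0$ by the monotonicity of $\ol D_\alpha$. This proves \eqref{goal}.

The two remaining assertions are routine. Let
\begin{align*}
N_n:=e^{sD_\alpha^*(\rho_n\|\sigma_n)}=\lim_{\ep\searrow0}\norm{\rho_n^{1/2}(\sigma_n+\ep I)^{-s}\rho_n^{1/2}}_\alpha .
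\end{align*}
The norm is non-decreasing in $\rho_n$ by \eqref{norm facts}, and non-increasing in $\sigma_n$ by operator monotonicity. Hence $N_{m+n}\ge\eta^{-1-s}N_mN_n$. So $\log N_n-(1+s)c$ is superadditive, and $\frac1n\log N_n$ has a limit, possibly $+\infty$, by Fekete's lemma.

Finally, suppose that both sequences have the factorization property with constant $\eta$, and choose $\lambda$ with $\rho_1\le\lambda\sigma_1$. Then $\rho_n\le\eta^n\rho_1^{\otimes n}\le(\eta\lambda)^n\sigma_1^{\otimes n}\le(\eta^2\lambda)^n\sigma_n$. Thus $F_n(1)\le\log(\eta^2\lambda)$, and \eqref{key} with $t=1$ gives $0\le\ol D_\alpha\le\log(\eta^2\lambda)$.
\end{proof}

This proves \eqref{main} under condition (1), and completes the proof of the main theorem of \cite{MO2}. In both cases $H_r^*$ is continuous in $r$, so a strict inequality in the definition of admissibility would give the same exponent.

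\begin{rem}\label{rem:convex}
Both convexity arguments have classical models. The step $x_n\to F'(s)$ in Theorem \ref{thm:diff} is the usual proof that slopes of convergent convex functions converge wherever the limit is differentiable \cite[Section 24]{Rockafellar}. Obtaining convexity by joining blocks, and then applying duality, is the Ruelle--Lanford approach to large deviations. See \cite{CP} for a proof of Cram\'er's theorem along these lines, and \cite{ORB} for quantum spin systems. Here these arguments are applied to the set of all tests, rather than to the distribution of a fixed observable.
\end{rem}

\subsection{Neyman--Pearson tests and pinched pairs}\label{sec:NP}

Besides \eqref{goal}, Theorems IV.5 and IV.13 of \cite{MO2} give the exponents of the Neyman--Pearson tests from which \eqref{goal} is derived there. We now recover these exponents from \eqref{goal}. Let
\begin{align*}
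S_n(a):=\{\rho_n-e^{na}\sigma_n>0\},\qquad \phi(a):=\sup_{\alpha>1}(\alpha-1)(a-\ol D_\alpha),
\end{align*}
and put $\ol D_1:=\inf_{\alpha>1}\ol D_\alpha$ and $\ol D_\infty:=\sup_{\alpha>1}\ol D_\alpha$. We assume below that $\ol D_1>-\infty$. This is automatic if the $\sigma_n$ are states, and it is also part of the setting of \cite[Section III-C]{MO2}, where the function being transformed is non-negative.

\begin{cor}\label{cor:NP}
Suppose that \eqref{goal} holds and that $-\infty<\ol D_1<a<\ol D_\infty$. Then, as $n\to\infty$,
\begin{align*}
x_n(S_n(a))\to\phi(a)+a,\qquad y_n(S_n(a))\to\phi(a),\qquad
z_n:=-\frac1n\log\Tr(\rho_n-e^{na}\sigma_n)_+\to\phi(a).
\end{align*}
\end{cor}

\begin{proof}
The terms in the definition of $\phi(a)$ are negative for large $\alpha$, and are at most $(\alpha-1)(a-\ol D_1)$. Hence the convex function $\phi$ is finite, and therefore continuous, on $(\ol D_1,\ol D_\infty)$. Since $\phi(a)>0$, the same bound shows that a maximizing sequence of orders $\alpha$ for $\phi(a)$ stays away from $1$.

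Let $a<b<\ol D_\infty$. By the definition of $\phi$, we have $s(b-\ol D_\alpha)\le(1-s)\phi(b)$ for all $s$, which means that $H^*_{b+\phi(b)}\le\phi(b)$. By \eqref{goal}, there are tests with
\begin{align*}
\liminf_{n\to\infty}x_n(T_n)\ge b+\phi(b),\qquad\limsup_{n\to\infty}y_n(T_n)\le\phi(b)+(b-a)/2 .
\end{align*}
For large $n$ they satisfy $e^{-nz_n}\ge\Tr(\rho_n-e^{na}\sigma_n)T_n\ge\frac12\Tr\rho_nT_n$. Letting $n\to\infty$ and then $b\searrow a$, we get $\limsup_nz_n\le\phi(a)$.

Write $x_n,y_n$ for the rates of $S_n(a)$. From $e^{-nz_n}=e^{-ny_n}-e^{n(a-x_n)}$ we get $y_n\le z_n$ and $x_n\ge y_n+a$. In particular, both rates are finite for large $n$. Together with $sx_n-y_n\le F_n(s)$, this gives $(1-s)y_n\ge sa-F_n(s)$, and so $\liminf_ny_n\ge(\alpha-1)(a-\ol D_\alpha)$ for every $\alpha>1$. Hence $y_n$ and $z_n$ tend to $\phi(a)$, and $\liminf_nx_n\ge\phi(a)+a$. Using $sx_n-y_n\le F_n(s)$ once more,
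\begin{align*}
\limsup_{n\to\infty}x_n\le\ol D_\alpha+\frac{\phi(a)}{s}=\phi(a)+a+\frac{\phi(a)-(\alpha-1)(a-\ol D_\alpha)}{\alpha-1}.
\end{align*}
The last fraction tends to $0$ along a maximizing sequence.
\end{proof}

Theorem \ref{thm:fact} and Corollary \ref{cor:NP} together contain \cite[Theorem IV.13]{MO2}. To obtain \cite[Theorem IV.5]{MO2} in the form stated there, let $\what\sigma_n\ge\sigma_n$ have the same support as $\sigma_n$. Let $\E_n(A):=\sum_PPAP$, where $P$ runs over the eigenprojections of $\what\sigma_n$, and put $\what\rho_n:=\E_n(\rho_n)$. Then $\supp\what\rho_n\subseteq\supp\what\sigma_n$. We mark the quantities that belong to the \emph{pinched pair} $(\what\rho,\what\sigma)$ with a hat.

\begin{cor}\label{cor:pinched}
Suppose that $\what D_\alpha$ exists as a finite limit for every $\alpha>1$ and is differentiable in $\alpha$. Then
\begin{align*}
H_r^*\le\sci(r|\rho\|\sigma)\le\scs(r|\rho\|\sigma)\le\what H_r^*,\qquad r\in\bR,
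\end{align*}
with equality throughout if $\what D_\alpha=\ol D_\alpha$ for all $\alpha>1$. Moreover, if $-\infty<\what D_1<a<\what D_\infty$, then
\begin{align*}
\lim_{n\to\infty}y_n(\what S_n(a))=\what\phi(a),\qquad
\liminf_{n\to\infty}x_n(\what S_n(a))\ge\lim_{n\to\infty}\what x_n(\what S_n(a))=\what\phi(a)+a .
\end{align*}
\end{cor}

\begin{proof}
If $T$ is a test, then so is $\E_n(T)$, and
\begin{align*}
\Tr\rho_n\E_n(T)=\Tr\what\rho_nT,\qquad \Tr\sigma_n\E_n(T)\le\Tr\what\sigma_n\E_n(T)=\Tr\what\sigma_nT .
\end{align*}
Hence $\scs(r|\rho\|\sigma)\le\scs(r|\what\rho\|\what\sigma)$. Also, $\what S_n(a)$ commutes with $\what\sigma_n$, so it is fixed by $\E_n$. The assertions now follow from \eqref{lower}, and from Theorem \ref{thm:diff} and Corollary \ref{cor:NP} applied to $(\what\rho,\what\sigma)$.
\end{proof}

\section{Examples}\label{sec:ex}

The results quoted in this section serve only to check the hypotheses of Theorems \ref{thm:diff} and \ref{thm:fact} in particular models.

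\subsection{Product states and Gibbs states}

I.i.d.~sequences have the factorization property with $\eta=1$, and $\ol D_\alpha=D_\alpha^*(\rho_1\|\sigma_1)$. Thus Lemma \ref{lemma:key} and Theorem \ref{thm:fact} also give a proof of the i.i.d.~formula of \cite{MO}. By \cite[Lemma 4.2]{HMO}, the local and the infinite-volume Gibbs states of a translation-invariant finite-range interaction on a spin chain have the factorization property. So \eqref{goal} holds for any two of them, as was shown in \cite{MO2}.

For an example outside condition (1), let $\rho$ be such a Gibbs sequence, and let $\sigma_n:=\frac12(\tau_1^{\otimes n}+\tau_2^{\otimes n})$ with invertible states $\tau_1\ne\tau_2$. Expanding $\sigma_m\otimes\sigma_n$ shows that $\sigma$ has upper factorization with $\eta=2$. If $\lambda$ is the least eigenvalue of $\tau_1$, then $\rho_n\le2\lambda^{-n}\sigma_n$, so $\ol D_\alpha$ is finite and Theorem \ref{thm:fact} applies. However, $\sigma$ does not have lower factorization. Indeed, by the law of large numbers there are tests with $\Tr\tau_1^{\otimes n}T_n\to1$ and $\Tr\tau_2^{\otimes n}T_n\to0$. The probability of $T_n\otimes(I-T_n)$ then tends to $0$ under $\sigma_{2n}$, and to $1/4$ under $\sigma_n\otimes\sigma_n$.

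\subsection{Fermionic quasi-free states}

Let $\rho_n$ and $\sigma_n$ be the restrictions to a cube of side $n$ of two gauge- and translation-invariant quasi-free states on $\bZ^\nu$. Suppose that their symbols $p$ and $q$ take values in $[\ep,1-\ep]$ for some $\ep>0$. It is shown in \cite[Section V-B]{MO2} that
\begin{align*}
\lim_{n\to\infty}\frac{1}{n^\nu}D_\alpha^*(\rho_n\|\sigma_n)=\frac{1}{(\alpha-1)(2\pi)^\nu}\int_{[0,2\pi)^\nu}\log\bigl[p^\alpha q^{1-\alpha}+(1-p)^\alpha(1-q)^{1-\alpha}\bigr],
\end{align*}
which is differentiable in $\alpha>1$. The proofs of Lemma \ref{lemma:general} and Theorem \ref{thm:diff} are unchanged if all rates are normalized by $n^\nu$ instead of $n$. Hence \eqref{goal} holds with this normalization, and no estimate on the spectrum of $\sigma_n$ is needed.

\end{document}
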